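# Error estimates for state-constrained elliptic control on polygons with Neumann conditions: control constraints can lower the order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear finite elements on quasi-uniform meshes for a linear-quadratic distributed control problem on a plane Lipschitz polygon. The state satisfies a Neumann condition and pointwise bounds of class $W^{2,\infty}$, which may be active on the boundary and in the corners. Without control constraints, the $L^2$-error of the control is shown to be of order $1-\varepsilon$ on every polygon. With box constraints on the control and a Slater point, we obtain the order $\kappa-\varepsilon$. Here $\kappa$ is the minimum of $1$, of $\pi/(2\omega)$ over the convex angles $\omega$, and of $\pi/\omega$ over the reentrant angles. Whenever $\kappa<1$, we construct an example with smooth bounds whose order is exactly $\kappa$. The example works on all quasi-uniform meshes if $\kappa$ is attained at a reentrant corner, and on suitably chosen ones otherwise.

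**Keywords:** elliptic optimal control, state constraints, control constraints, corner singularities, finite elements, lower error bounds.

## 1. Introduction

This paper deals with the influence of corners on the finite element approximation of state-constrained elliptic control problems. For smooth plane domains, the order $1-\varepsilon$ for the $L^2$-error of the control is due to Deckelnick and Hinze (2007) and Meyer (2008). Refinements, in particular for three dimensions, were given by Deckelnick and Hinze (2008), Rösch and Steinig (2012), and Casas, Mateos and Vexler (2014). General polygons are treated by Brenner, Gedicke and Sung (2020) for Dirichlet conditions and by Brenner, Oh and Sung (2020) for Neumann conditions; see also Brenner (2020). In that theory the assumptions keep the contact set away from the boundary, and the order on quasi-uniform meshes is limited by the index of elliptic regularity.

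Under Neumann conditions, however, the state may well touch its bound in a corner. This is allowed in the two problems of Meyer (2008),

$$
\text{(P)}\quad\begin{cases}\text{minimize}& \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}& -\Delta y+y=u\ \text{ in }\Omega,\quad \partial_ny=0\ \text{ on }\Gamma\\ \text{and}& y\le y_b\ \text{ in }\bar\Omega\end{cases}
$$

and

$$
\text{(Q)}\quad\begin{cases}\text{minimize}& \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}& -\Delta y+y=u\ \text{ in }\Omega,\quad \partial_ny=0\ \text{ on }\Gamma\\ \text{and}& y_a\le y\le y_b\ \text{ in }\bar\Omega,\quad u_a\le u\le u_b\ \text{ a.e. in }\Omega.\end{cases}
$$

Meyer obtains the same orders for both. They are $1-\varepsilon$ if no angle exceeds $\pi/2$, and $1/2$ on a general convex polygon (his Corollaries 7–9). We ask whether (P) and (Q) really react to corners in the same way.

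They do not. Let the state bounds belong to $W^{2,\infty}(\Omega)$ and let the meshes be quasi-uniform. For (P), we prove the order $1-\varepsilon$ on every Lipschitz polygon, with no assumption on the contact set (Theorem 3). For (Q) with a Slater point, the order is at least $\kappa-\varepsilon$ (Theorem 4), where

$$
\kappa=\min_j\kappa(\omega_j),\qquad \kappa(\omega)=\begin{cases}\min\{1,\pi/(2\omega)\},&\omega<\pi,\\ \pi/\omega,&\omega>\pi,\end{cases}\tag{1}
$$

and the $\omega_j$ are the interior angles. On convex polygons, this bound is what Meyer's argument yields when combined with sharp pointwise error estimates. At a reentrant corner, (1) doubles the exponent of that argument.

Our main result is that $\kappa$ cannot be improved whenever $\kappa<1$, even for $C^\infty$ bounds and undiscretized controls (Theorem 5). The worst-case order for (Q), over data and quasi-uniform meshes, is thus $3/4$ on a regular hexagon, $2/3$ on an L-shaped domain, and $3/5$ on a regular dodecagon. In particular, a convex corner can do more harm than a reentrant one.

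Sections 2 and 3 contain the assumptions and the known results that we use. Section 4 provides estimates for the Ritz projection and describes contact in a corner. The upper bounds for (P) and (Q) are proved in Sections 5 and 6, and the lower bound in Section 7. Section 8 discusses the scope of the results.

## 2. Notation and assumptions

ASSUMPTION 1 *The domain $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$, corners $z_j$ and interior angles $\omega_j\ne\pi$. We have $\alpha>0$, $y_d\in L^2(\Omega)$, $y_a,y_b\in W^{2,\infty}(\Omega)$, and real numbers $u_a<u_b$. In case of (Q), there is a control $\hat u$ with $u_a\le\hat u\le u_b$ whose state lies strictly between $y_a$ and $y_b$ on $\bar\Omega$.*

ASSUMPTION 2 *The triangulations $\mathcal T_h$ of $\Omega$ are conforming, shape regular and quasi-uniform, with mesh size $h$.*

Let $V_h$ be the space of continuous piecewise linear functions, with nodes $x_i$ and nodal interpolant $I_h$. We write $A=-\Delta+1$, denote the inner product of $H^1(\Omega)$ by $a(\cdot,\cdot)$, and let $R_h$ be the $a$-orthogonal projection onto $V_h$. The control-to-state map is $S$, and $S_h=R_hS$. The reduced objectives are

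$$
f(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad f_h(u)=\tfrac12\|S_hu-y_d\|^2+\tfrac\alpha2\|u\|^2 .
$$

Let $U_h$ be either the space of piecewise constant functions or $L^2(\Omega)$, and let $\Pi_h$ be the $L^2$-projection onto it. The discrete problems are

$$
(\mathrm P^h)\quad \min_{u\in L^2(\Omega)}f_h(u)\quad\text{s.t. } S_hu\le y_b\text{ at all nodes},
$$

$$
(\mathrm Q^h)\quad \min_{u\in U_h}f_h(u)\quad\text{s.t. } y_a\le S_hu\le y_b\text{ at all nodes},\quad u_a\le u\le u_b .
$$

The solution of $(\mathrm P^h)$ lies in $V_h$, because the $L^2$-projection of $u$ onto $V_h$ has the same discrete state as $u$.

**Notations.** The optimal controls of the problem at hand are $\bar u$ and $\bar u_h$, with states $\bar y=S\bar u$ and $\bar y_h=S_h\bar u_h$. A *contact point* is a point where $\bar y$ equals one of its bounds. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. We set $B_r(x)=\{x'\in\bar\Omega:|x'-x|<r\}$ and

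$$
\lambda_j=\pi/\omega_j,\qquad \Lambda=\min\{1,\min_j\lambda_j\},
$$

so that $1/2<\kappa\le\Lambda\le1$.

Fix $r_0$ such that the sets $B_{2r_0}(z_j)$ are disjoint sectors, with polar coordinates $(r,\theta)$, $0\le\theta\le\omega_j$. Let $\chi_j$ be a smooth radial cut-off function that equals $1$ on $B_{r_0/2}(z_j)$ and vanishes outside $B_{r_0}(z_j)$. The singular functions are

$$
s_{jk}=\chi_j\,r^{k\lambda_j}\cos(k\lambda_j\theta),\qquad k\ge1,\quad k\lambda_j<2 .
$$

They satisfy $s_{jk}=S(As_{jk})$ with $As_{jk}\in L^\infty(\Omega)$.

Throughout, $\varepsilon>0$ is arbitrarily small and $h$ is sufficiently small. The generic constant $c>0$ may depend on $\varepsilon$, the data and the mesh constants, but not on $h$. For functions, $O(\cdot)$ is meant uniformly on the indicated set.

## 3. Known results

The following decomposition can be found in Grisvard (1985), Section 4.4.

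THEOREM 1 *Let $1<q<\infty$ with $2-2/q\ne k\lambda_j$ for all $j,k$. For $u\in L^q(\Omega)$,*

$$
Su=y_0+\sum_{k\lambda_j<2-2/q}c_{jk}s_{jk},\qquad \|y_0\|_{W^{2,q}(\Omega)}+\sum|c_{jk}|\le c\|u\|_q .
$$

*In particular, $S:L^q(\Omega)\to W^{2,q}(\Omega)$ is bounded for $1<q\le4/3$.*

For the optimality conditions we refer to Casas (1993) and Meyer (2008). The regularity statement uses that $S^*$ maps measures into $W^{1,p}(\Omega)$ for $p<2$ (Gröger, 1989).

THEOREM 2 *In case of (Q), there are nonnegative measures $\bar\mu_a$ and $\bar\mu_b$, supported in $\{\bar y=y_a\}$ and $\{\bar y=y_b\}$, such that $\bar\mu=\bar\mu_b-\bar\mu_a$ satisfies*

$$
(f'(\bar u)+S^*\bar\mu,\,u-\bar u)\ge0\quad\text{whenever }u_a\le u\le u_b. \tag{2}
$$

*In case of (P), $f'(\bar u)+S^*\bar\mu=0$ with a nonnegative measure $\bar\mu$ supported in $\{\bar y=y_b\}$. In both cases, $\bar u$ and $f'(\bar u)$ belong to $W^{1,p}(\Omega)$ for all $p<2$.*

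Consequently,

$$
\bar y=y_0+\sum_{k\lambda_j<2}c_{jk}s_{jk},\qquad y_0\in W^{2,q}(\Omega)\ \text{ for all }q<\infty. \tag{3}
$$

From now on, $c_{jk}$ denotes the coefficients in (3). We also use the standard estimates

$$
\|v_h\|_\infty\le ch^{-\varepsilon}\|v_h\|_{H^1(\Omega)}\quad\text{for }v_h\in V_h, \tag{4}
$$

$$
\|s_{jk}-I_hs_{jk}\|_{W^{1,q}(\Omega)}\le ch^{k\lambda_j-1+2/q}\quad\text{if }0<k\lambda_j-1+2/q<1, \tag{5}
$$

$$
\|\bar u-\Pi_h\bar u\|+\|f'(\bar u)-\Pi_hf'(\bar u)\|\le ch^{1-\varepsilon}. \tag{6}
$$

The local energy estimate below goes back to Nitsche and Schatz (1974). We recall the argument of Demlow, Guzmán and Schatz (2011), which applies up to a Neumann boundary.

LEMMA 1 *Let $4h\le d\le\operatorname{diam}\Omega$, $v_h\in V_h$ and $\zeta\in H^1(\Omega)$. Suppose that $a(v_h-\zeta,\phi_h)=0$ for all $\phi_h\in V_h$ supported in $B_{2d}(x)$. Then*

$$
\|v_h\|_{H^1(B_d(x))}\le c\big(\|\zeta\|_{H^1(B_{2d}(x))}+d^{-1}\|v_h\|_{L^2(B_{2d}(x))}\big).
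$$

*Proof.* Let $\chi$ be a cut-off function that equals $1$ on $B_d(x)$ and is supported in $B_{3d/2}(x)$. Since $v_h$ is affine on each element $T$,

$$
\|\chi^2v_h-I_h(\chi^2v_h)\|_{H^1(T)}\le ch\big(d^{-1}\|\chi\nabla v_h\|_{L^2(T)}+d^{-2}\|v_h\|_{L^2(T)}\big).
$$

Test with $I_h(\chi^2v_h)$, use $h\|v_h\|_{H^1(T)}\le c\|v_h\|_{L^2(T)}$, and absorb $\|\chi\nabla v_h\|$ by Young's inequality. ∎

## 4. Auxiliary results

Pointwise error estimates on polygons are classical; see Schatz and Wahlbin (1978) and, for Neumann conditions, Apel et al. (2020). We give short proofs of the versions needed here.

LEMMA 2 *For $4\le q<\infty$ and $y\in W^{1,q}(\Omega)$,*

$$
\|y-R_hy\|_q+h^{2/q}\|y-R_hy\|_\infty\le ch\,\|y-I_hy\|_{W^{1,q}(\Omega)} .
$$

*Proof.* Put $\zeta=y-I_hy$ and $v_h=R_h\zeta$, so that $y-R_hy=\zeta-v_h$. Since $\zeta$ vanishes at the nodes, $\|\zeta\|_q+h^{2/q}\|\zeta\|_\infty\le ch\|\nabla\zeta\|_q$. The conjugate exponent of $q$ is at most $4/3$. Duality and Theorem 1 therefore give $\|\zeta-v_h\|_q\le ch\|\zeta-v_h\|_{W^{1,q}}$, and hence

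$$
\|v_h\|_q\le ch\big(\|\zeta\|_{W^{1,q}}+\|v_h\|_{W^{1,q}}\big).
$$

Cover $\Omega$ by discs of radius $d=Kh$ such that each element lies in one of them and the doubled discs have bounded overlap. On each disc apply an inverse estimate, Lemma 1 and Hölder's inequality. Summing the $q$-th powers yields

$$
\|v_h\|_{W^{1,q}}\le cK^{1-2/q}\|\zeta\|_{W^{1,q}}+cK^{-2/q}h^{-1}\|v_h\|_q
$$

with $c$ independent of $K$. For a large fixed $K$, the two inequalities imply $\|v_h\|_q\le ch\|\zeta\|_{W^{1,q}}$. Finally, $\|v_h\|_\infty\le ch^{-2/q}\|v_h\|_q$. ∎

COROLLARY 1 *For $2\le q<\infty$,*

$$
\|y-R_hy\|_\infty\le ch^{2-2/q}\|y\|_{W^{2,q}(\Omega)},\qquad \|s_{jk}-R_hs_{jk}\|_\infty\le ch^{k\lambda_j}, \tag{7}
$$

$$
\|(S-S_h)u\|_\infty\le ch^{\Lambda}\|u\|,\qquad \|(S-S_h)u\|\le ch^{2\Lambda}\|u\|. \tag{8}
$$

*Proof.* The first estimate follows from Lemma 2 with exponent $\max\{q,4\}$. For the second, use (5) with $q=4$ if $k\lambda_j<3/2$, and with a large $q$ otherwise. Theorem 1 with $q=2$ then gives the first part of (8). Together with (5), it also gives $\|(S-S_h)u\|_{H^1}\le ch^\Lambda\|u\|$, and the last estimate follows by duality. ∎

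The next lemma says that, away from a corner, the error caused by that corner is the state of a small control located near it.

LEMMA 3 *Let $s=s_{jk}$ and fix $0<\rho\le r_0$. There is a piecewise linear, possibly discontinuous function $w$, supported in $B_\rho(z_j)$, such that $\|w\|\le ch^{2\Lambda}$ and*

$$
s-R_hs-S_hw=\begin{cases}O(h^{\lambda_j})&\text{in }B_\rho(z_j),\\ O(h^{2-\varepsilon})&\text{elsewhere.}\end{cases}
$$

*Proof.* All discs in this proof are centered at $z_j$. Choose $\tilde s\in C^\infty(\bar\Omega)$ equal to $s$ outside $B_{\rho/8}$, and put $v_h=R_h(\tilde s-s)$. Then $a(v_h,\phi_h)=0$ for every $\phi_h\in V_h$ that vanishes on $B_{\rho/8}$. Outside $B_{\rho/8}$ we have

$$
v_h=(s-R_hs)-(\tilde s-R_h\tilde s). \tag{9}
$$

By Lemma 2, the last bracket is $O(h^2)$ in $L^2$ and $O(h^{2-\varepsilon})$ in $L^\infty$.

Let $\mathcal A$ be the union of the elements that meet $\{\rho/2\le r\le3\rho/4\}$. Lemma 1, (8) and (9) give $\|v_h\|_{H^1(\mathcal A)}\le ch^{2\Lambda}$. Let $\chi$ be smooth and radial, with $\chi=0$ on $B_{\rho/2}$ and $\chi=1$ outside $B_{3\rho/4}$. For $\phi_h\in V_h$,

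$$
a(I_h(\chi v_h),\phi_h)=a(I_h(\chi v_h),\phi_h)-a(v_h,I_h(\chi\phi_h)).
$$

Dropping both operators $I_h$ changes the right-hand side by at most $ch\|v_h\|_{H^1(\mathcal A)}\|\phi_h\|_{H^1(\mathcal A)}$. Since $\partial_n\chi=0$,

$$
a(\chi v_h,\phi_h)-a(v_h,\chi\phi_h)=-(2\nabla\chi\cdot\nabla v_h+v_h\Delta\chi,\,\phi_h).
$$

With an inverse estimate we obtain $|a(I_h(\chi v_h),\phi_h)|\le ch^{2\Lambda}\|\phi_h\|_{L^2(\mathcal A)}$.

Let $w\in V_h|_{\mathcal A}$ represent this functional in $L^2(\mathcal A)$, and extend $w$ by zero. Then $\|w\|\le ch^{2\Lambda}$ and $S_hw=I_h(\chi v_h)$. The assertion follows from (7) and (9). ∎

LEMMA 4 *Let $\omega_j>\pi$, $s=s_{j1}$ and $\lambda=\lambda_j$. For $x\in\bar\Omega$ and $r=|x-z_j|$,*

$$
|(s-R_hs)(x)|\le ch^{1-\varepsilon}(r+h)^{\lambda-1}.
$$

*Proof.* For $r\le32h$ this follows from (7). Otherwise, choose $\tilde s$ equal to $s$ outside $B_{r/2}(z_j)$ with $\|\tilde s\|_{W^{2,\infty}}\le cr^{\lambda-2}$, and put $v_h=R_h(\tilde s-s)$. On $B_{r/2}(x)$, identity (9) holds and its last bracket is $O(h^{2-\varepsilon}r^{\lambda-2})$.

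Apply (4) to the interpolant of $v_h$ times a cut-off function supported in $B_{r/8}(x)$, and then use Lemma 1 with $\zeta=0$. This gives

$$
|v_h(x)|\le ch^{-\varepsilon}r^{-1}\|v_h\|_{L^2(B_{r/2}(x))}\le ch^{-\varepsilon}\big(r^{-1/2}\|s-R_hs\|_4+h^{2-\varepsilon}r^{\lambda-2}\big).
$$

By Lemma 2 and (5), $\|s-R_hs\|_4\le ch^{\lambda+1/2}$. Since $\lambda>1/2$, we have $r^{-1/2}h^{\lambda+1/2}\le hr^{\lambda-1}$. Renaming $\varepsilon$ completes the proof. ∎

Contact with a smooth bound strongly restricts the singularities of the state. We state this for $y_b$; the same holds for $y_a$ with $g=\bar y-y_a$.

LEMMA 5 *Let $g=y_b-\bar y$ and suppose that $g(z_j)=0$.*

(a) *If $\omega_j>\pi$, then $c_{jk}=0$ for all $k$, and $\nabla g(z_j)=0$.*

(b) *If $\pi/2<\omega_j<\pi$ and $c_{j1}\neq0$, then $g\ge cr^{\lambda_j}$ near $z_j$.*

*Proof.* By (3), there is a vector $\mathbf b$ such that, near $z_j$,

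$$
0\le g=\mathbf b\cdot(x-z_j)-\sum_kc_{jk}r^{k\lambda_j}\cos(k\lambda_j\theta)+O(r^{2-\varepsilon}).
$$

The explicit terms are homogeneous of pairwise different degrees below $2$. The nonzero term of lowest degree, if there is one, must be nonnegative on the sector. Each cosine changes sign there. If $\omega_j>\pi$, so does every nonzero linear function. This proves (a).

In case (b), only $k=1$ occurs and $\lambda_j>1$. Thus $\mathbf b\ne0$, and the linear term is positive away from $z_j$, except possibly on one side of the sector. On such a side, $-c_{j1}\cos(\lambda_j\theta)$ is nonzero and hence positive. It stays positive in an angular neighborhood of that side. In all other directions the linear term is at least $cr$. ∎

The last auxiliary result is an inequality of the type used by Falk (1973).

LEMMA 6 *Every $v$ that is feasible for the discrete problem satisfies*

$$
\tfrac\alpha2\|\bar u_h-v\|^2+(f'(\bar u),\bar u_h-v)\le c\big(h^2+\|v-\bar u\|^2\big).
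$$

*Proof.* Strong convexity and the discrete variational inequality give $\alpha\|\bar u_h-v\|^2\le(f_h'(v),v-\bar u_h)$. By (8) and $2\Lambda>1$, we have $\|f_h'(v)-f'(\bar u)\|\le c(h+\|v-\bar u\|)$. Now apply Young's inequality. ∎

## 5. Convergence analysis for pure state constraints

THEOREM 3 *Under Assumptions 1 and 2, the solutions of (P) and $(\mathrm P^h)$ satisfy, for every $\varepsilon>0$,*

$$
\|\bar u-\bar u_h\|\le ch^{1-\varepsilon}.
$$

*Proof.* Let $g=y_b-\bar y$. Let $Z$ be the set of corners with some $c_{jk}\neq0$, and let $Z_0$ consist of the contact points in $Z$. By Lemma 5, each $z_j\in Z_0$ has $1<\lambda_j<2$. Choose $\rho\le r_0/6$ such that

- $g\ge cr^{\lambda_j}$ on $B_{3\rho}(z_j)$ for $z_j\in Z_0$;
- $g\ge c$ on $B_{3\rho}(z_j)$ for every corner that is not a contact point.

*Step 1: a comparison control.* By (3), (7) and Lemma 3, there is a function $w$ with $\|w\|\le ch^{2\Lambda}$ and the following property. The difference between $\tilde y_h=S_h(\bar u+w)$ and $\bar y$ is $O(h^{\lambda_j})$ on $B_\rho(z_j)$ for $z_j\in Z$, and $O(h^{2-\varepsilon})$ elsewhere.

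For $z_j\in Z_0$, let $\gamma_j$ be the minimum of $y_b-\tilde y_h$ over the nodes in $B_\rho(z_j)$, and let $\xi_j$ be a node where it is attained. The corner is itself a node, so the growth of $g$ implies

$$
|\gamma_j|\le ch^{\lambda_j},\qquad|\xi_j-z_j|\le ch .
$$

Take a smooth radial function $\psi_j$ that equals $1$ on $B_\rho(z_j)$ and is supported in $B_{2\rho}(z_j)$. Set

$$
\tilde u=\bar u+w+\sum_{z_j\in Z_0}\gamma_jA\psi_j,\qquad g_h=y_b-S_h\tilde u. \tag{10}
$$

Then $\|\tilde u-\bar u\|\le ch$ and $S_h\tilde u=\tilde y_h+\sum\gamma_j\psi_j+O(h^2)$. Hence $g_h\ge-ch^{2-\varepsilon}$ at all nodes, and

$$
g_h(\xi_j)\le ch^2,\qquad g_h\le g+ch^{2-\varepsilon}\quad\text{outside }\bigcup_{z_j\in Z}B_{2\rho}(z_j). \tag{11}
$$

Since $S_h1=1$, the control $\tilde u-c_1h^{2-\varepsilon}$ is feasible for a large constant $c_1$. With $e=\bar u_h-\tilde u$, Lemma 6 and Theorem 2 yield

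$$
\tfrac\alpha4\|e\|^2\le\langle\bar\mu,Se\rangle+ch^{2-\varepsilon}. \tag{12}
$$

*Step 2: reduction to the choice of a node.* Put $t=h^{1-2\varepsilon}$. We claim that, uniformly for all contact points $x$,

$$
(Se)(x)\le ct^{2-\varepsilon}+ct^{1-\varepsilon}\|e\|. \tag{13}
$$

By Theorem 1, $Se=y_1+\sum_{\omega_j>\pi}b_js_{j1}$ with $\|y_1\|_{H^2}+\sum|b_j|\le c\|e\|$. Let $x_i$ be a node with $|x_i-x|\le ct$. The embedding $H^2\subset C^{0,1-\varepsilon}$, (7) and Lemma 4 give

$$
|y_1(x)-R_hy_1(x_i)|\le ct^{1-\varepsilon}\|e\|,\qquad |s_{j1}(x)-R_hs_{j1}(x_i)|\le ct\quad\text{if }x\notin B_\rho(z_j).
$$

Moreover, $S_he\le g_h$ at the nodes. So (13) follows once we find a node $x_i$ within distance $ct$ of $x$ such that

(i) $g_h(x_i)\le ct^{2-\varepsilon}$;

(ii) $b_js_{j1}(x)\le b_jR_hs_{j1}(x_i)$ if $x\in B_\rho(z_j)$ and $\omega_j>\pi$.

*Step 3: choice of the node.* If $x=z_j\in Z_0$, take $x_i=\xi_j$. Every other contact point has distance at least $3\rho$ from $Z$, so $g$ is uniformly of class $C^{1,1-\varepsilon}$ near it.

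We first define a point $x'$. Unless we are in the situation of (ii), let $x'=x$. In the situation of (ii), the corner $z_j$ is a contact point, and $\nabla g(z_j)=0$ by Lemma 5. Write $\lambda=\lambda_j$ and $r=|x-z_j|$. The conformal coordinate $r^\lambda e^{\mathrm i\lambda\theta}$ maps the sector into the closed upper half-plane, and its real part is $s_{j1}$. Obtain $x'$ from $x$ by adding $\pm\delta$ to this coordinate, where $\delta=t(r+t)^{\lambda-1}$ and the sign is that of $b_j$. Along the shift, the derivative of the inverse map is at most $c(r+t)^{1-\lambda}$. Thus $|x'-x|\le ct$, and $x'\in\Gamma$ if $x\in\Gamma$.

Let $x_i=x'$ if $x'$ is a node. Otherwise let $x_i$ be an endpoint of the boundary edge containing $x'$ if $x'\in\Gamma$, and a vertex of an element containing $x'$ if $x'\in\Omega$.

To check (i), distinguish three cases.

- If $x\in\Omega$, then $\nabla g(x)=0$.
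- If $x$ is a convex corner, then $x_i=x$.
- For any other $x\in\Gamma$, the arc length derivative of $g$ vanishes at $x$. It is Hölder continuous with exponent $1-\varepsilon$ on the boundary arc from $x$ to $x_i$, because this arc can only pass through a corner at which $\nabla g=0$.

In each case $g(x_i)\le ct^{2-\varepsilon}$, and (11) gives (i).

To check (ii), let $r_i=|x_i-z_j|$. Then $r+t\le c(t/h)(r_i+h)$, and Lemma 4 gives

$$
|s_{j1}(x')-R_hs_{j1}(x_i)|\le ch^{1-\varepsilon}(r_i+h)^{\lambda-1}\le ch^{-\varepsilon}(h/t)^\lambda\,\delta=ch^{(2\lambda-1)\varepsilon}\delta\le\delta .
$$

Since $s_{j1}(x')=s_{j1}(x)\pm\delta$, this proves (ii), and hence (13).

Inserting (13) in (12) gives $\|e\|\le ct^{1-\varepsilon}$. The theorem follows after renaming $\varepsilon$. ∎

## 6. The problem with state and control constraints

The control (10) need not respect box constraints. For (Q), we instead restore feasibility by a convex combination with the Slater point, as in Lemma 11 of Meyer (2008).

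LEMMA 7 *Let $u_a\le v\le u_b$, and suppose that $y_a-\eta\le S_hv\le y_b+\eta$ at all nodes, with $\eta\geq0$. Then*

$$
\tfrac\alpha4\|\bar u_h-\bar u\|^2+(f'(\bar u),\bar u_h-v)\le c\big(\eta+h^{2-\varepsilon}+\|v-\bar u\|^2\big).
$$

*Proof.* Let $\eta'=\eta+h^{2-2\varepsilon}+\|v-\bar u\|^2$. We have $\|v-\Pi_hv\|_{H^1(\Omega)^*}\le ch\|v-\Pi_hv\|$. Hence (4) and (6) imply

$$
\|S_h(v-\Pi_hv)\|_\infty+|(f'(\bar u),v-\Pi_hv)|\le ch^{1-\varepsilon}\|v-\Pi_hv\|\le c\eta'.
$$

Moreover, $S_h\Pi_h\hat u\to S\hat u$ uniformly. Therefore $v_h=(1-t)\Pi_hv+t\,\Pi_h\hat u$ is feasible for $(\mathrm Q^h)$ if $t=\min\{1,c_1\eta'\}$ with a large constant $c_1$. It satisfies $\|v_h-\bar u\|^2+|(f'(\bar u),v_h-v)|\le c\eta'$. Insert $v_h$ in Lemma 6 and rename $\varepsilon$. ∎

In the rest of the paper we use

$$
d_h=S_h\bar u-\bar y,\qquad e=\bar u_h-\bar u .
$$

By (8),

$$
\bar y_h-\bar y=d_h+Se+O(h^\Lambda\|e\|). \tag{14}
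$$

Since the bounds belong to $W^{2,\infty}(\Omega)$, nodal feasibility implies

$$
y_a-ch^2\le\bar y_h\le y_b+ch^2\quad\text{in }\bar\Omega. \tag{15}
$$

THEOREM 4 *Under Assumptions 1 and 2, and for both choices of $U_h$, the solutions of (Q) and $(\mathrm Q^h)$ satisfy, for every $\varepsilon>0$,*

$$
\|\bar u-\bar u_h\|\le ch^{\kappa-\varepsilon}.
$$

*Proof.* By Lemma 5, a reentrant corner with some $c_{jk}\ne0$ is not a contact point. Surround each such corner by a small closed disc without contact points. On these discs, $d_h\to0$ uniformly.

Outside the discs, we estimate $d_h$ term by term with (3). The regular part contributes $O(h^{2-\varepsilon})$, and a convex corner contributes $O(h^{\lambda_j})$, both by (7). A reentrant corner contributes $O(h^{2\Lambda}+h^{2-\varepsilon})$, by Lemma 3 and $\|S_hw\|_\infty\le c\|w\|$. Thus $|d_h|\le ch^{2\kappa-\varepsilon}$ outside the discs.

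Lemma 7 now applies with $v=\bar u$ and $\eta=ch^{2\kappa-\varepsilon}$. Together with (2), (14) and (15), it gives

$$
\tfrac\alpha4\|e\|^2\le\langle\bar\mu_b-\bar\mu_a,Se\rangle+ch^{2\kappa-\varepsilon}\le ch^{2\kappa-\varepsilon}+ch^\Lambda\|e\| .
$$

Since $\Lambda\ge\kappa$, the assertion follows. ∎

No order is lost if the control constraints are strictly inactive near the critical corners.

COROLLARY 2 *Suppose in addition that $\bar u$ stays a positive distance away from $u_a$ and $u_b$ in a neighborhood of each corner with $\omega_j>\pi/2$. Then $\|\bar u-\bar u_h\|\le ch^{1-\varepsilon}$.*

*Proof.* The contact sets of the two bounds are disjoint. Construct $\tilde u$ as in (10), with a small $\rho$ and with reversed signs at corners where $y_a$ is active. Then $\tilde u-\bar u$ is supported in the given neighborhoods. It tends to zero uniformly, because $\|w\|_\infty\le ch^{2\Lambda-1}$.

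Lemma 7 therefore applies with $v=\tilde u$ and $\eta=ch^{2-\varepsilon}$. By (2), $f'(\bar u)+S^*\bar\mu$ vanishes on the support of $\tilde u-\bar u$. Using (2) once more, we find

$$
-(f'(\bar u),\bar u_h-\tilde u)\le\langle\bar\mu_b-\bar\mu_a,S(\bar u_h-\tilde u)\rangle .
$$

It remains to apply (13) to $\bar u_h-\tilde u$ on the contact set of $y_b$, and its counterpart with reversed signs on the contact set of $y_a$. ∎

## 7. Sharpness of the estimate for (Q)

Throughout this section, $\kappa<1$. Choose a corner $z_j$ with $\kappa(\omega_j)=\kappa$, taking a reentrant one if possible. Place it at the origin and write $\omega=\omega_j$, $\lambda=\lambda_j$, $s=s_{j1}$ and $B_r=B_r(0)$. There are two cases:

- **(O)** $\pi/2<\omega<\pi$ and $\kappa=\lambda/2<\Lambda$;
- **(R)** $\omega>\pi$ and $\kappa=\lambda=\Lambda$.

The example is built so that $S_h\bar u$ exceeds the bound by about $h^{2\kappa}$ at an isolated contact point, while the control is at its upper bound around that point. We then show that the discrete optimum removes this excess by a strongly concentrated change of the control.

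### 7.1. The Ritz projection in an obtuse corner

LEMMA 8 *In case (O), there is a sequence of triangulations satisfying Assumption 2, with $h\to0$, for which $R_hs(0)$ has a fixed sign and $|R_hs(0)|\ge ch^\lambda$.*

*Proof.* Let $\mathbf t_1$ and $\mathbf t_2$ be the unit vectors along the sides $\theta=0$ and $\theta=\omega$. Start from a triangulation of $\Omega$ that contains a small rhombus spanned by these directions, cut along the bisector. Divide every triangle into $n^2$ congruent ones. Near the corner the nodes are

$$
P_{ik}=h'(i\mathbf t_1+k\mathbf t_2),\qquad i,k\ge0,
$$

with $h'$ proportional to $h$. The triangles there have the acute angles $\omega/2$, $\omega/2$ and $\pi-\omega$.

Now replace the edge $P_{00}P_{11}$ by $P_{10}P_{01}$. The corner then belongs to the single element $T=P_{00}P_{10}P_{01}$. Let $R_h$ refer to this mesh, and let $\phi_P$ be the basis function of a node $P$.

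*Step 1: $R_hs$ is not constant on $T$.* Let $x^*$ be the mirror image of $x$ in the bisector. Near the corner, put $y^o(x)=\frac12(R_hs(x)-R_hs(x^*))$. Since $s$ is odd, (7) gives $y^o=s+O(h^\lambda)$. For $i>k$ we have $s(P_{ik})\ge c\,i^{\lambda-1}h^\lambda$. As $\lambda>1$, there is a fixed integer $K\geq2$ such that

$$
y^o(P_{Kk})\ge h^\lambda\quad\text{for }0\le k<K .
$$

Let $J=\{P_{ik}:K>i>k\ge0\}$. For $P\in J$, symmetry gives $a(y^o,\phi_P)=(s,\phi_P)\ge0$. Regard these equations as a system for the values of $y^o$ on $J$. Its matrix has the entries

$$
a(\phi_P,\phi_Q-\phi_{Q^*})=\tfrac12a(\phi_P-\phi_{P^*},\phi_Q-\phi_{Q^*}),
$$

so it is symmetric and positive definite.

The edge $P_{10}P_{01}$ is the only one that crosses the bisector, and it affects only a diagonal entry. All other edges $PQ$ in question lie opposite acute angles, so $a(\phi_P,\phi_Q)\le-c$ for small $h$. The matrix is therefore a Stieltjes matrix and has a nonnegative inverse. The neighboring values of $y^o$ outside $J$, on the bisector and at the nodes $P_{Kk}$, are nonnegative. Hence $y^o\ge0$ on $J$.

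The equation at $P_{i0}$ now implies $y^o(P_{i+1,0})\le c\,y^o(P_{i0})$. After $K-1$ steps we obtain

$$
R_hs(P_{10})-R_hs(P_{01})=2y^o(P_{10})\ge ch^\lambda. \tag{16}
$$

*Step 2: bisection of $T$.* Let $\mathbf n_1,\mathbf n_2$ be the outer normals of the two boundary edges of $T$. For $m=1,2$, bisect $T$ through the midpoint of the $m$-th of these edges. Let $\psi_m$ be the new basis function and $R_h^m$ the new Ritz projection. The space is enlarged by the single orthogonal direction $\psi_m-R_h\psi_m$, so

$$
R_h^ms(0)-R_hs(0)=-\frac{a(s-R_hs,\psi_m)\,R_h\psi_m(0)}{\|\psi_m-R_h\psi_m\|_{H^1}^2}. \tag{17}
$$

The denominator is bounded from above. The divergence theorem gives

$$
\int_T\nabla\psi_m\,dx=\tfrac{h'}2\mathbf n_m,\qquad\int_T\nabla\phi_{P_{00}}\,dx=\tfrac{h'}2(\mathbf n_1+\mathbf n_2). \tag{18}
$$

With $\mathbf g=\frac{h'}2\nabla R_hs|_T$, it follows that

$$
a(s-R_hs,\psi_m)=-\mathbf g\cdot\mathbf n_m+O(h^{2+\lambda}).
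$$

In the same way, $a(s-R_hs,\phi_{P_{00}})=0$ gives $\mathbf g\cdot(\mathbf n_1+\mathbf n_2)=O(h^{2+\lambda})$. The vector $\mathbf n_1-\mathbf n_2$ is nonzero and parallel to $P_{10}-P_{01}$, so (16) gives $|\mathbf g\cdot(\mathbf n_1-\mathbf n_2)|\ge ch^\lambda$. Thus $|a(s-R_hs,\psi_m)|\ge ch^\lambda$ for both $m$.

Define $G_h\in V_h$ by $a(G_h,v_h)=v_h(0)$ for all $v_h\in V_h$. By (8), $\|G_h\|\le c$. From (18) we get

$$
R_h\psi_1(0)+R_h\psi_2(0)=a(G_h,\psi_1+\psi_2)=a(G_h,\phi_{P_{00}})+O(h)=1+O(h).
$$

So the modulus of (17) is at least $ch^\lambda$ for one value of $m$. For each large $n$, one of the three meshes therefore has the required bound. Passing to a subsequence fixes the sign. ∎

In case (O) we use these meshes from now on. In case (R) the meshes are arbitrary, subject to Assumption 2.

### 7.2. The data

Let $R=r_0/8$, $D=B_R$ and $\mathcal C=\{x\in\bar\Omega:r=R\}$. In case (O), put $x_0=0$ and $\beta=\omega$. In case (R), let $x_0$ have the polar coordinates $(R/4,\omega/4)$, and put $\beta=2\pi$. The modified Bessel functions are denoted by $\mathcal I_\nu$ and $\mathcal K_\nu$.

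**State and control.** Choose a nonincreasing function $\zeta(r)$ that equals $1-(r-R)_+^5$ in a neighborhood of $[0,R]$, is smooth for $r>R$, and vanishes for $r\ge2R$. Set

$$
Y(r)=1+\int_0^r\zeta\,\mathcal I_0' .
$$

Then $AY=Y-\zeta\mathcal I_0-\zeta'\mathcal I_0'$. This vanishes in $D$, and it is at least $1-\zeta$ everywhere, because $Y\ge1+\zeta(\mathcal I_0-1)$. Define

$$
\bar y=-Y+\tau c_\lambda\,\chi_j\,\mathcal I_\lambda(r)\cos(\lambda\theta),\qquad\bar u=A\bar y,
$$

where $c_\lambda=\lim_{r\to0}r^\lambda/\mathcal I_\lambda(r)$. The number $\tau\ne0$ is small, and its sign is fixed in Lemma 10.

We have $\bar y-\tau s\in W^{2,\infty}(\Omega)$, $\bar u\in W^{4,\infty}(\Omega)$ and $\partial_n\bar y=\partial_n\bar u=0$. The term with $\tau$ contributes to $\bar u$ only for $r\ge4R$, where $AY\geq1$. Therefore

$$
\bar u=0\ \text{ in }D,\qquad\bar u\le-c(r-R)^5\ \text{ outside }D. \tag{19}
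$$

**Bounds.** Let $u_b=0$, $u_a=\min\bar u-2$ and $y_a=u_a-1$. Define $y_b\in C^\infty(\bar\Omega)$ by a partition of unity from the following pieces:

- $-\mathcal I_0+\tau c_\lambda\mathcal I_\lambda\cos(\lambda\theta)+(r-R)^2$ near $\mathcal C$;
- $\bar y+|x-x_0|^2$ near $x_0$ in case (R);
- $\bar y(0)+\mathbf b\cdot x$ near $x_0$ in case (O), where $\mathbf b$ is the unit vector along the bisector;
- a large constant elsewhere.

Then $g=y_b-\bar y$ vanishes on $\mathcal C\cup\{x_0\}$ and is positive elsewhere. Near $\mathcal C$ we have $g\ge c(r-R)^2$. Near $x_0$ we have $g=|x-x_0|^2$ in case (R), and $g\ge c|x|$ in case (O). The control $\bar u-1$ is a Slater point.

**Desired state.** Choose a radial function $\sigma$ that is smooth and positive in $D$, equals $1$ on $B_{R/2}$, and vanishes outside $D$. Just inside $\mathcal C$, let it be the solution of $A\sigma=0$ with $\sigma(R)=0$ and $\sigma'(R)=-1$.

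Let $\bar\mu$ be arc length on $\mathcal C$, and let $\psi\in C^\infty(\bar\Omega)$ be the extension of $A\sigma|_D$ by zero. Green's formula gives $\sigma+S^*\bar\mu=S\psi$. With $y_d=\bar y+\psi+\alpha A\bar u$ we obtain

$$
f'(\bar u)=-\sigma-S^*\bar\mu. \tag{20}
$$

Thus $(f'(\bar u),u-\bar u)\ge0$ for all feasible $u$, and $\bar u$ solves (Q). Note that $y_d\in H^1(\Omega)$, and $y_d\in H^2(\Omega)$ in case (O).

**The mixed problem in $D$.** Consider $A$ in $D$ with a zero Dirichlet condition on $\mathcal C$ and a zero Neumann condition on the two straight sides. Solutions of the homogeneous equation are smooth up to $\mathcal C$, including its endpoints, by even reflection in the sides.

Let $G\ge0$ be the Green function of this problem with pole $x_0$, extended by zero. Then

$$
G=\frac1\beta\log\frac1{|x-x_0|}+O(1)\ \text{ in }D,\qquad G\le c\,\sigma\ \text{ outside }B_{R/2}. \tag{21}
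$$

The measure $\nu=-\partial_rG\,\bar\mu$ satisfies $0\le\nu\le c\bar\mu$. For $L(y)=y(x_0)-\langle\nu,y\rangle$, Green's formula reads

$$
L(Su)=(G,u)\quad\text{for all }u\in L^2(\Omega). \tag{22}
$$

The effect on $\mathcal C$ of a source inside $D$ can be cancelled by a control outside $D$.

LEMMA 9 *For each $\varphi\in L^2(\Omega)$ supported in $B_{R/2}$, there is a function $E\varphi$ such that*

$$
|E\varphi|\le c\|\varphi\|_1\,|\bar u|\ \text{ in }\Omega,\qquad|S(\varphi+E\varphi)|\le c\|\varphi\|_1\,|r-R|\ \text{ near }\mathcal C .
$$

*In $D$, the function $S(\varphi+E\varphi)$ solves the mixed problem with right-hand side $\varphi$.*

*Proof.* Let $y$ solve the mixed problem. By comparison, $\|y\|_{L^2(D)}\le\|S|\varphi|\,\|\le c\|\varphi\|_1$. By local regularity, each derivative of $y$ is bounded by $c\|\varphi\|_1$ near $\mathcal C$.

Extend $y$ to $r>R$ by its Taylor polynomial of degree six in $r$ at $r=R$. Multiply the extension by a radial cut-off function that equals $1$ near $\bar D$ and vanishes for $r\ge2R$. The result satisfies the Neumann condition, and $|Ay|\le c\|\varphi\|_1(r-R)^5$ for $r>R$. Put $E\varphi=Ay-\varphi$ and use (19). ∎

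LEMMA 10 *For a suitable sign of $\tau$, there are $\delta>0$ and functions $\varphi_h$, supported in $B_{R/16}$, such that $\|\varphi_h\|\le ch^{2\kappa}$ and*

$$
d_h=S\varphi_h+O(h^{2\kappa+\delta})\quad\text{outside }B_{R/16}. \tag{23}
$$

*Moreover, $\gamma=L(d_h)$ lies between two positive multiples of $h^{2\kappa}$.*

*Proof.* Let $e_s=s-R_hs$. By (7), $d_h=-\tau e_s+O(h^{2-\varepsilon})$. Lemma 3 with $\rho=R/16$ and (8) give

$$
e_s=Sw+O(h^{3\Lambda}+h^{2-\varepsilon})\quad\text{outside }B_{R/16},\qquad\|w\|\le ch^{2\Lambda}. \tag{24}
$$

This proves (23) with $\varphi_h=-\tau w$.

In case (O), we have $\Lambda>\kappa$, so $\langle\nu,d_h\rangle=o(h^{2\kappa})$. Hence $\gamma=\tau R_hs(0)+o(h^\lambda)$. The claim follows from Lemma 8 and (7) if $\tau$ has the sign of $R_hs(0)$.

In case (R), we identify the leading term of the pollution error; compare Wahlbin (1984). Let $\chi$ be a radial cut-off function that equals $1$ on $B_{R/8}$ and is supported in $B_{R/6}$. Then $\chi G=S\tilde\psi$, where $\tilde\psi$ is bounded and vanishes on $B_{R/8}$. By (22),

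$$
L(Sw)=(G,w)=(\chi G,w)=(\tilde\psi,Sw).
$$

With (24) this yields

$$
L(e_s)=(\tilde\psi,e_s)+o(h^{2\lambda})=a(\chi G,e_s)+o(h^{2\lambda}).
$$

By Theorem 1, $\chi G=c_Gs+y_1$ with $y_1\in H^2(\Omega)$. Galerkin orthogonality and (5) give

$$
a(\chi G,e_s)=c_G\|e_s\|_{H^1}^2+O(h^{1+\lambda}),\qquad\|e_s\|_{H^1}\le ch^\lambda .
$$

The reverse bound $\|e_s\|_{H^1}\ge ch^\lambda$ also holds. Indeed, an element at the corner contains a disc of radius $ch$. On this disc $e_s$ is harmonic, and its Hessian at the center has norm at least $ch^{\lambda-2}$.

It remains to show that $c_G>0$. For $r<R/4$, separation of variables gives

$$
\int_0^\omega G\cos(\lambda\theta)\,d\theta=\cos\frac\pi4\,\Big(\mathcal K_\lambda(R/4)-\frac{\mathcal K_\lambda(R)}{\mathcal I_\lambda(R)}\,\mathcal I_\lambda(R/4)\Big)\,\mathcal I_\lambda(r).
$$

The bracket is positive, since $\mathcal K_\lambda$ decreases and $\mathcal I_\lambda$ increases. The left-hand side equals $\frac\omega2c_Gr^\lambda+o(r^\lambda)$ as $r\to0$. So $c_G>0$, and we choose $\tau<0$. ∎

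### 7.3. The lower bound

THEOREM 5 *Let $\Omega$ be a Lipschitz polygon with $\kappa<1$, and let $\alpha>0$. There are data satisfying Assumption 1, with $y_a,y_b\in C^\infty(\bar\Omega)$ and $y_d\in H^1(\Omega)$, and a sequence of meshes satisfying Assumption 2, such that the solutions of (Q) and $(\mathrm Q^h)$ obey*

$$
\lim_{h\to0}\frac{\log\|\bar u-\bar u_h\|}{\log h}=\kappa
$$

*for both choices of $U_h$. If $\kappa$ is attained at a reentrant corner, this holds for every such sequence of meshes. Otherwise the data can be chosen with $y_d\in H^2(\Omega)$.*

*Proof.* We use the data of Section 7.2. Fix $0<\varepsilon<\min\{\delta,\kappa/2,1-\kappa\}$. In view of Theorem 4, it suffices to show that

$$
\|e\|\le h^{\kappa+2\varepsilon} \tag{25}
$$

fails for all small $h$. Assume (25), and set

$$
\ell=h^{\kappa-\varepsilon},\qquad\eta=h^{2\kappa+\varepsilon},\qquad N=\frac1\beta\log\frac1\ell .
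$$

*Step 1: a concentrated competitor.* Let $b_\ell$ be the characteristic function of $B_\ell(x_0)$, normalized to have integral $1$. Put $W=S(b_\ell+Eb_\ell)$. By Lemma 9 and the maximum principle, $W\ge0$ in $D$.

There is a constant $c_1$ such that $W\ge N-c_1$ at $x_0$ in case (O), and on $B_\ell(x_0)$ in case (R). In case (O), this follows from $W(x_0)=(G,b_\ell)$ and (21). In case (R), $W$ differs near $x_0$ from the logarithmic potential of $b_\ell$ by a uniformly bounded function. Define

$$
M=\frac\gamma{N-c_1},\qquad v=\bar u+E\varphi_h-M(b_\ell+Eb_\ell).
$$

By Lemma 10, $M$ is comparable to $h^{2\kappa}/|\log h|$. In particular, $N\eta=o(M)$.

In $D$, the function $v=-Mb_\ell$ is nonpositive and tends to zero uniformly. Outside $D$, Lemma 9 gives $v=(1+o(1))\bar u$. Hence $u_a\le v\le u_b$. Furthermore, $\|v-\bar u\|\le ch^{\kappa+\varepsilon}$, so (8) yields

$$
S_hv-\bar y=d_h+SE\varphi_h-MW+O(\eta). \tag{26}
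$$

We claim that (26) is at most $g+c\eta$ at all nodes. It tends to zero uniformly, so the lower state bound is satisfied, and only neighborhoods of $\mathcal C$ and $x_0$ need to be examined.

Near $\mathcal C$, (23) and Lemma 9 show that both $d_h+SE\varphi_h$ and $MW$ are bounded in modulus by

$$
ch^{2\kappa}|r-R|+c\eta. \tag{27}
$$

Since $g\ge c(r-R)^2$ and $h^{4\kappa}\le\eta$, Young's inequality proves the claim there.

Near $x_0$, (26) is at most $ch^{2\kappa}$, so only nodes with $g\le ch^{2\kappa}$ matter. In case (O) the only such node is $x_0$, because $2\kappa>1$. In case (R) these nodes lie within distance $ch^\kappa<\ell$ of $x_0$.

As $E\varphi_h$ vanishes in $D$, (22) gives $L(d_h+SE\varphi_h)=\gamma$. With (27), we conclude that $d_h+SE\varphi_h=\gamma+O(\eta)$ at $x_0$. In case (R), the same holds at the other nodes in question, by (23) and $\|S(\varphi_h+E\varphi_h)\|_{C^{0,1/2}}\le ch^{2\kappa}$. At all these nodes $MW\ge\gamma$, and the claim follows.

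*Step 2: comparison of the costs.* Lemma 7 and (20) now give

$$
-(\sigma,\bar u_h-v)-\langle\bar\mu,S(\bar u_h-v)\rangle\le c\eta .
$$

In $D$ we have $\bar u_h-v=e+Mb_\ell$ and $e\le0$. Also $(\sigma,b_\ell)=1$. Put $\xi=\bar y-\bar y_h$. On $\mathcal C$, (8) and (25)–(27) imply $S(\bar u_h-v)=-\xi+O(\eta)$. Therefore

$$
(\sigma,|e|)+\langle\bar\mu,\xi\rangle\le M+c\eta .
$$

By (15), $\xi\ge-ch^2$ on $\mathcal C\cup\{x_0\}$. Since $0\le\nu\le c\bar\mu$, we obtain

$$
(\sigma,|e|)\le M+c\eta,\qquad L(\xi)\ge-cM. \tag{28}
$$

On the other hand, (14), (22) and (25) give $L(\xi)=-\gamma+(G,|e|)+O(\eta)$. With $\gamma=M(N-c_1)$, this yields

$$
(G,|e|)\ge M(N-c). \tag{29}
$$

*Step 3: concentration.* Fix $K\ge1$. For small $h$, (21) implies

$$
G\le\Big(N-\frac{\log K}\beta+c\Big)\sigma+\frac1\beta\log_+\frac{K\ell}{|x-x_0|},
$$

with $c$ independent of $K$. The last term has $L^2$-norm at most $cK\ell$. By (28),

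$$
(G,|e|)\le\Big(N-\frac{\log K}\beta+c\Big)(M+c\eta)+cK\ell\,\|e\| .
$$

Now $\ell\|e\|\le\eta$ by (25), and $N\eta=o(M)$. Comparing with (29) and dividing by $M$, we arrive at

$$
\frac{\log K}\beta\le c+o(1)\quad\text{as }h\to0,
$$

with $c$ independent of $K$. For large $K$ this is impossible. Hence (25) fails for all small $h$. ∎

## 8. Discussion of the error estimates

The results settle the role of the angle conditions in Section 7.2 of Meyer (2008) in two dimensions. For (P), the restriction to angles of at most $\pi/2$ in his Corollary 7 can be dropped, and convexity is not needed either. Interpolating $y_d\in H^2(\Omega)$, as is done there, changes $\bar u_h$ only by $O(h^2)$.

For (Q), the same restriction in his Corollary 8 is necessary, because any larger angle gives $\kappa<1$. The exponent $1/2$ of his Corollary 9 can be improved on each fixed convex polygon. It cannot be improved for (Q) on all of them at once, since $\pi/(2\omega)\to1/2$ as $\omega\uparrow\pi$.

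Theorem 5 includes $U_h=L^2(\Omega)$. The loss is therefore not caused by the piecewise constant controls, and semi-discretization does not prevent it.

Finally, Theorem 5 is a worst-case statement. In our example, the isolated contact point carries no mass of $\bar\mu$ and is enclosed by a second component of the contact set. We do not claim that typical data behave in this way, and Corollary 2 gives a class of data that do not. At an obtuse corner, the lower bound is proved only for meshes with the property stated in Lemma 8.
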